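\documentclass[a4paper,UKenglish,cleveref,thm-restate]{lipics-v2021}
\nolinenumbers
\hideLIPIcs

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\MI}{\mathbb I}
\renewcommand{\O}{\mathcal O}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intcone}{int.cone}
\DeclareMathOperator{\viol}{viol}

\title{A Tight Pass Bound for Streaming 4-Block Integer Linear Programs with Large Coefficients}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{A Tight Pass Bound for Streaming 4-Block ILPs with Large Coefficients}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Integer programming}
\keywords{4-block ILPs, streaming, communication complexity, lower bounds}

\begin{document}
\maketitle

\begin{abstract}
Lassota and Ligthart solve 4-block integer linear programs (ILPs) with $n$ bricks, $s$ global variables, a common linking block $B$, and large coefficients outside the diagonal blocks by trying roughly $n^s$ faces of a hyperplane arrangement. Later algorithms removed $s$ from the exponent of the running time. We show that it cannot be removed from the exponent of the number of times that the bricks are read. For all $r,s\ge1$, a randomized streaming algorithm that decides feasibility in $p=\binom{r+s}s-1$ passes needs $\Omega(n^{1/r}/p^7)$ bits of memory. The bound is unconditional. It uses one global constraint, diagonal blocks $(1\ \ {-1})$, and coefficients of $\O(sp^2\log n)$ bits on the global variables. Conversely, for fixed block dimensions and bounded diagonal blocks, $\O(r^s)$ passes suffice to decide feasibility with memory $n^{1/r}$ times a polynomial in $\log n$ and the encoding length of the numbers. Hence, the exponent $s$ is tight. The same bounds hold for exact $\ell_1$-regression in dimension $s$, whereas linear programming in dimension $s$ is known to take only $\O(sr)$ passes. The lower bound hides a chain of $p$ pointers in a single point of $\Z^s$ in such a way that each part of the input needs only $r$ levels of decoys.
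\end{abstract}

\section{Introduction}

We study how often the input of a \emph{4-block} integer linear program (ILP) has to be read when it does not fit in memory. The feasibility problem for a $B$-uniform 4-block ILP asks whether the system
\begin{equation}
\begin{aligned}
&Ax_0+Bx_1+\dots+Bx_n=b_0,\\
&C_ix_0+D_ix_i=b_i\quad\forall i\in[n],\\
&(x_0,x_1,\dots,x_n)\in\Z_{\ge0}^{s+nt}
\end{aligned}
\label{ilp}\tag{4B}
\end{equation}
has a solution. Here, $A\in\Z^{m\times s}$, $B\in\Z^{m\times t}$, $C_i\in\Z^{d\times s}$ and $D_i\in\Z^{d\times t}$, and the triple $(C_i,D_i,b_i)$ is the $i$-th \emph{brick}. The entries of the $D_i$ are at most $\Delta$ in absolute value. All other numbers may be large and have at most $L$ bits. We set $k=\max\{d,m,s,t,\Delta\}$, and subscripts in $\O_k$, $\Omega_k$ and $\Theta_k$ indicate what the hidden constants may depend on.

Hemmecke, K\"oppe, and Weismantel~\cite{HKW} gave the first polynomial algorithm for fixed blocks. The algorithms in~\cite{CKXS,OPW} search for $x_0$ in a box, and the exponent of $n$ in their running times is quadratic in the block dimensions. Lassota and Ligthart~\cite{LL} obtained the running time $\O_k(n^{s+\O(1)}L^{\O(1)})$ and were the first to allow large entries in $A$, $B$ and the $C_i$. They show that the faithful decompositions of Cslovjecsek et al.~\cite{CKLPP} depend affinely on $x_0$ once its residue class and its face in an arrangement of $\O_k(n)$ hyperplanes are fixed. The factor $n^s$ is the number of faces.

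As far as running time is concerned, this factor is avoidable. Jansen, Ohnesorge, and Wambsganz~\cite{JOW} and Kouteck\'y, Lassota, and Ligthart~\cite{KLL} proved that 4-block ILP is fixed-parameter tractable, and Proposition~9 of~\cite{KLL} covers the large entries in \eqref{ilp}. Following Ligthart~\cite{Lig}, the algorithm of~\cite{KLL} replaces enumeration by an adaptive search. Each step of the search consults all bricks, and the number of steps grows with the encoding length of the variable bounds.

This suggests measuring a second resource. If the residue class and the face are known, the affine decompositions of the bricks can be added up, so one scan with a few counters decides feasibility. Any further scans are the price of finding the face. We ask how many scans are needed, which is the question of \emph{pass complexity} in the streaming model.

For related problems, memory of about $n^{1/r}$ is enough for a number of passes that is linear in $r$. Munro and Paterson~\cite{MP} find a median in $r$ passes, and Guha and McGregor~\cite{GM} prove that this is essentially optimal. For linear programs with $s$ variables and $n$ constraints, Chan and Chen~\cite{CC} use $\O_s(r^{s-1})$ passes. Assadi, Karpov, and Zhang~\cite{AKZ} reduce this to $\O(sr)$ and prove an $\Omega(r)$ lower bound in the plane. Thus, for linear programs the dimension does not belong in the exponent of the number of passes. In view of~\cite{JOW,KLL}, one might expect the same for 4-block ILPs.

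\subsection{Contributions}

We show that the exponent $s$ of~\cite{LL} is necessary for the pass complexity of \eqref{ilp}.

\begin{restatable}{theorem}{thmlower}
\label{thm:lower}
Let $r,s\ge1$ be integers and $p=\binom{r+s}s-1$. A randomized streaming algorithm that decides the feasibility of \eqref{ilp} in at most $p$ passes needs more than $n^{1/r}/(6400p^7)$ bits of memory. This holds for $m=d=1$, $t=2$, $A=0$, $B=(1\ \ 0)$, $D_i=(1\ \ {-1})$ and $L=\O(sp^2\log n)$, and under the promise that the ILP is feasible whenever its LP relaxation is.
\end{restatable}

For $s=1$, this is the trade-off known for the median. For fixed $s$ and $r=1$, it says that $s$ passes require linear memory. For $r=s$, the number of passes is exponential in the dimension. The bricks are those of the closing example in~\cite{LL}, except that the rows $C_i$ are large. For fixed $r$ and $s$, their entries are polynomial in $n$. We make no claim about bounded $C_i$, or about running time.

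Our second result matches the growth in $r$ on the entire class treated in~\cite{LL}.

\begin{restatable}{theorem}{thmupper}
\label{thm:upper}
For every integer $r\ge1$, a randomized streaming algorithm decides the feasibility of \eqref{ilp} with $\O_k(r^s)$ passes and $n^{1/r}\cdot(L+\log n)^{\O_k(1)}$ bits of memory.
\end{restatable}

\begin{corollary}
\label{cor:tight}
Fix $d,m,s,\Delta\ge1$ and $t\ge2$, and let $L=\lceil\log^{2s+2}n\rceil$. There is a constant $\alpha$ such that, for $\log^\alpha n\le S\le n$, deciding the feasibility of \eqref{ilp} with $S$ bits of memory has pass complexity $\Theta_k\bigl((\log n/\log S)^s\bigr)$.
\end{corollary}

To obtain \cref{cor:tight}, use $r=\lceil2\log n/\log S\rceil$ in \cref{thm:upper} and $r=\lfloor\log n/(2\log S)\rfloor$ in \cref{thm:lower}, padding the blocks with zeroes. If the latter value is $0$, the lower bound is trivial.

The global constraint is essential: for $m=0$, $\O_k(r)$ passes suffice (\cref{rem:twostage}). Our bounds also hold for exact $\ell_1$-regression in dimension $s$ (\cref{rem:regression}), which separates this problem from linear programming in fixed dimension. We know of no earlier lower bound that is superlinear in $r$ for 4-block ILPs or for $\ell_1$-regression in fixed dimension.

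The proof of \cref{thm:lower} follows the pattern of pointer chasing~\cite{NW}. Pointers hidden among decoys appear in the work of Assadi, Chen, and Khanna~\cite{ACK}, and combining an information bound with the product structure of protocols is the method of Bar-Yossef et al.~\cite{BJKS}. The new difficulty is that all $p$ pointers must agree with one point in only $s$ dimensions, so the parts of the input are strongly dependent. The proof of \cref{thm:upper} combines the decompositions of~\cite{LL}, the relaxation of Eisenbrand and Rothvoss~\cite{ER}, the periodic convexity of~\cite{Lig}, Lenstra's branching~\cite{Len}, and Megiddo's search~\cite{Meg} in the streaming form of~\cite{CC}.

\Cref{sec:prelim} fixes the model and states the results that we use. \Cref{sec:lower} constructs the hard instances. The communication lemma behind them is proved in \cref{sec:chain}, and the algorithm is given in \cref{sec:algorithm}.

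\section{Preliminaries}
\label{sec:prelim}

A \emph{streaming algorithm} knows $n\ge2$, $L$, $\Delta$, the block dimensions, $A$, $B$ and $b_0$. In every pass it receives the bricks in the same adversarial order. It has $S\ge1$ bits of memory and must answer correctly with probability at least $2/3$. Our lower bound charges only for the memory kept between consecutive bricks, so computation and random bits are free.

Logarithms are binary, and $a_+=\max\{0,a\}$. We write $Z_{<u}$ for $(Z_1,\dots,Z_{u-1})$, and use $Z_{\le u}$ and $Z_{\ge u}$ likewise. Mutual information is denoted by $\MI$, and $\|P-Q\|=\sum_\omega(P(\omega)-Q(\omega))_+$ is the total variation distance. By Pinsker's inequality, the law of $(Y,\Pi)$ is within distance $\sqrt{\MI(Y;\Pi)}$ of the product of its marginals.

\begin{definition}
A random variable $Y$ is \emph{$K$-hidden} in a random variable $I$ if $\MI(Y;\Pi)\le c/K$ for every $c$ and every $c$-bit string $\Pi$ computed from $I$ and from randomness independent of $(Y,I)$.
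\end{definition}

The next two results are needed only for \cref{thm:upper}. Let $X_b^D=\{x\in\Z_{\ge0}^t:Dx=b\}$. Sums of sets are Minkowski sums, and $N\odot F$ is the sum of $N$ copies of $F$, with $0\odot F=\{0\}$.

\begin{lemma}[Lemmata 6 and 7 in~\cite{LL}]
\label{lem:affine}
From $d,t,\Delta$ one can compute a modulus, a finite hyperplane arrangement in $\R^d$, a finite family $\mathcal F$ of finite subsets of $\Z^t$, and, for every $D\in\{-\Delta,\dots,\Delta\}^{d\times t}$, a finite set $G_D\subseteq\Z^t$ and functions $N_F^D\colon\Z^d\to\Z_{\ge0}$ such that
\[
X_b^D=\intcone G_D+\sum_{F\in\mathcal F}N_F^D(b)\odot F\qquad\text{for all }b\in\Z^d.
\]
Each $N_F^D$ is affine on the intersection of any residue class with any face of the arrangement.
\end{lemma}

In the terms of~\cite{LL}, the members of $\mathcal F$ are the sets of base solutions for the small right-hand sides, and $G_D$ consists of the nonnegative Graver basis elements.

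\begin{lemma}[Theorem 1, Proposition 7 and Corollary 12 in~\cite{Lig}]
\label{lem:convex}
From $k$ one can compute a positive integer $M$ with the following property. Let $Q$ be an integer matrix with entries at most $k$ in absolute value, and let $f$ be separable convex with values in $\R\cup\{\infty\}$. Suppose that $\nu(b)=\min\{f(x):Qx=b,\ x\text{ integral}\}$ is never $-\infty$.
\begin{enumerate}
\item If $Q$ has at most $k$ rows, then on each residue class modulo $M$ the function $\nu$ agrees with a convex function.
\item If $Q$ is an $n$-fold matrix, that is, a 4-block matrix without global variables, with at most $k$ global rows and at most $k$ rows per brick, then $j\mapsto\nu(b+jMg)$ is convex on $\Z$ for all integral $b$ and $g$.
\end{enumerate}
\end{lemma}

\section{Lower Bound}
\label{sec:lower}

This section proves \cref{thm:lower}, starting with an outline. Given affine functions $h_1,\dots,h_n$ on $\R^s$ with integer coefficients, consider the ILP
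\[
y_1+\dots+y_n=b_0,\qquad y_i-y_i'=h_i(x_0)\quad\forall i\in[n],\qquad x_0,y,y'\ge0\text{ integral}.
\]
It has the blocks listed in \cref{thm:lower}. Since $y_1$ and $y_1'$ can be increased together, it is feasible if and only if
\begin{equation}
\sum_{i\in[n]}h_i(x_0)_+\le b_0
\label{eq:hinge}
\end{equation}
for some $x_0\in\Z_{\ge0}^s$. Any solution of its LP relaxation also satisfies \eqref{eq:hinge}.

We distribute the bricks among players $0,\dots,p$. The bricks of player $\ell$ describe a convex function with many affine pieces. One piece is \emph{planted} and equals $\Lambda_\ell-\Lambda_{\ell+1}$, and the others are decoys. The planted pieces telescope to a constant, which is the answer. For this constant to be attained, there has to be a point $x^*$ at which all planted pieces are active. This forces the input of player $\ell$ to contain an approximation of a linear form $a_\ell^\top x^*$.

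We build $x^*$ from $p$ independent summands, which an algorithm can discover one per pass. Every summand that is visible to a player has to be surrounded by $K-1$ decoys, and this multiplies the size of the player's input by $K$. We therefore arrange the summands in a forest of depth $s$. Each summand is so much larger than its descendants that it masks them, and the form $a_\ell$ annihilates the ancestors of $\ell$. In this way, each player sees only $r$ of the $p$ summands.

The following lemma shows that hiding the summands from each player separately is enough. Its proof is postponed to \cref{sec:chain}.

\begin{restatable}{lemma}{lemchain}
\label{lem:chain}
Let $Z_1,\dots,Z_{p+1}$ be independent random variables with finite ranges, where $Z_{p+1}$ is a uniform bit. For $\ell=0,\dots,p$, let the input $I_\ell$ of player $\ell$ be generated from $Z_{\le\ell+1}$ and independent randomness that is used for no other player. Suppose that, for all $1\le u\le\ell\le p$ and conditioned on any value of $Z_{<u}$, the tuple $Z_{\ge u}$ is $K$-hidden in $I_\ell$.

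Consider a deterministic protocol with $p$ rounds. In every round, the players $p,p-1,\dots,0$, in this order, write messages of fixed lengths on a shared board, with $c$ bits written over all rounds. Then any function of the final board equals $Z_{p+1}$ with probability at most $\frac12+4p^2\sqrt{c/K}$.
\end{restatable}

\thmlower*

\begin{proof}
Suppose that an algorithm uses $p$ passes and $S\le n^{1/r}/(6400p^7)$ bits. Set
\[
K=3200p^6S\qquad\text{and}\qquad E=160n^2(p+1)^s.
\]
Then $1+pK^r\le(2pK)^r\le n$ and $s\le p\le n$.

\proofsubparagraph{The forest.}
A \emph{step} is a sequence of between $1$ and $s$ nonnegative integers with sum at most $r-1$. The number of steps is $\sum_{j=1}^s\binom{r-1+j}j=p$. They form an ordered forest: the parent of a step is obtained by deleting its last entry, and siblings, including the roots, are ordered by their last entries. Ancestors and descendants are always proper.

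We identify the steps with $1,\dots,p$ in \emph{postorder}. Let $J_\ell$ consist of $\ell$, the left siblings of $\ell$, and the left siblings of its ancestors. The number of these left siblings is the sum of the entries of $\ell$. Hence $|J_\ell|\le r$. Moreover, $\max J_\ell=\ell$, and the subtrees rooted at the members of $J_\ell$ partition $[\ell]$.

If $u$ is the $j$-th step in \emph{preorder}, let $N_u=E^{p+1-j}$. Then $E\le N_u\le E^p$ and
\begin{equation}
N_w\le N_u/E\quad\text{if $w$ is a descendant of $u$, or if $w>u$ is not an ancestor of $u$.}
\label{eq:scales}
\end{equation}

Let $v_u=(1,u,\dots,u^{s-1})$. Let $a_\ell\in\Z^s$ be the coefficient vector of the polynomial $\prod_w(w-X)$, where $w$ ranges over the at most $s-1$ ancestors of $\ell$. Then $\|a_\ell\|_\infty\le E$. The integers $\gamma_{\ell u}=a_\ell^\top v_u=\prod_w(w-u)$ satisfy
\begin{equation}
|\gamma_{\ell u}|\le p^{s-1},\qquad\gamma_{\ell u}\ge1\text{ if }u\le\ell,\qquad\gamma_{\ell u}=0\text{ if $u$ is an ancestor of $\ell$.}
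\label{eq:gamma}
\end{equation}

\proofsubparagraph{The secrets.}
We identify an affine function on $\R^s$ with its $s+1$ coefficients. Let $M_\ell=E^{(3p+5)(p+1-\ell)}$ for $0\le\ell\le p$. Independently and uniformly, choose a bit $\beta$ and
\[
\rho_u\in\{0,\dots,N_u-1\},\qquad\eta_u\in\{0,\dots,M_u-1\}^{s+1}\qquad\text{for }u\in[p].
\]
Set $Z_u=(\rho_u,\eta_u)$ and $Z_{p+1}=\beta$. The intended solution is $x^*=\sum_u\rho_uv_u\in\Z_{\ge0}^s$. It satisfies $1+\|x^*\|_1\le E^{p+1}$.

For $\ell\in[p]$ and $u\in J_\ell$, define
\[
e_{\ell u}=\Bigl\lfloor\frac1{\gamma_{\ell u}}\sum_{w\text{ descendant of }u}\gamma_{\ell w}\rho_w\Bigr\rfloor,\qquad
\tilde\rho_{\ell u}=(\rho_u+e_{\ell u})\bmod N_u,\qquad
\kappa_\ell=\sum_{u\in J_\ell}\gamma_{\ell u}\tilde\rho_{\ell u}.
\]
Note that $e_{\ell u}$ depends only on $\rho_{<u}$. For an integer $\kappa$, let
\[
T_{\ell,\kappa}(x)=M_\ell E^{p+1}\bigl(2\kappa\cdot a_\ell^\top x-\kappa^2\bigr).
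\]
Finally, let $\Lambda_\ell=T_{\ell,\kappa_\ell}+\eta_\ell$ for $\ell\in[p]$, and let $\Lambda_0=0$ and $\Lambda_{p+1}=-\beta$ be constant functions. Each $\Lambda_\ell$ depends only on $Z_{\le\ell}$.

\proofsubparagraph{The inputs.}
Player $0$ receives the single \emph{piece} $\Lambda_0-\Lambda_1$, which counts as planted.

The input $I_\ell$ of player $\ell\in[p]$ is a labelled complete $K$-ary tree. The levels below its root are indexed by $J_\ell$ in increasing order. A node at level $u$ carries a \emph{label} in $\{0,\dots,N_u-1\}$, and a leaf also carries a \emph{pad} in $\{0,\dots,M_\ell-1\}^{s+1}$. A uniformly random path from the root to a leaf is \emph{planted}. Its label at level $u$ is $\tilde\rho_{\ell u}$, and its pad is $(\eta_\ell-\Lambda_{\ell+1})\bmod M_\ell$, taken coefficientwise. All other labels and pads are independent and uniform. The player is not told which path is planted.

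A leaf whose path has the labels $(\lambda_u)_{u\in J_\ell}$ and whose pad is $\mu$ has the \emph{key} $\kappa=\sum_u\gamma_{\ell u}\lambda_u$ and the \emph{piece} $T_{\ell,\kappa}+\mu$. The planted leaf has the key $\kappa_\ell$. Keys lie between $0$ and $E^{p+1}$. Hence, the coefficients of these pieces and of $\Lambda_\ell$ are bounded in absolute value by
\begin{equation}
M_\ell\bigl(E^{3p+3}+1\bigr)\le M_{\ell-1}/E.
\label{eq:size}
\end{equation}
In particular, every piece $g$ of every player satisfies $|g(x^*)|\le W:=M_0E^p$.

\proofsubparagraph{The ILP.}
Each player sorts its pieces $g_1,g_2,\dots$ by increasing key, breaking ties in a fixed way, and contributes the functions
\[
g_1+W,\qquad g_2-g_1,\qquad g_3-g_2,\qquad\dots
\]
to \eqref{eq:hinge}. We set $b_0=(p+1)W$. There are at most $1+pK^r\le n$ functions, and player $0$ adds copies of the zero function until there are $n$. All numbers have $\O(p^2\log E)=\O(sp^2\log n)$ bits.

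\begin{claim}
\label{claim:hidden}
Let $1\le u\le\ell\le p$. Conditioned on any value of $Z_{<u}$, the tuple $Z_{\ge u}$ is $K$-hidden in $I_\ell$. Without conditioning, all labels and pads in $I_\ell$ are independent and uniform.
\end{claim}

\begin{claimproof}
Fix $Z_{<u}$, and let $u'$ be the least member of $J_\ell$ with $u'\ge u$. The planted labels at the levels before $u'$ are now constants. For a level $w\ge u'$, the label $\tilde\rho_{\ell w}$ is uniform given $Z_{<w}$, because $\rho_w$ is. The planted pad is uniform given all $\rho_w$, $Z_{<\ell}$ and $Z_{\ell+1}$, because $\eta_\ell$ is. Thus, the planted labels from level $u'$ on and the planted pad are independent and uniform. For $u=1$, this proves the second statement.

Let $Y_1,\dots,Y_K$ be the labelled subtrees rooted at the planted node of level $u'$ and at its siblings, and let $j$ be the index of the planted one. Let $O$ consist of the position of their parent and all labels and pads outside these subtrees. By the previous paragraph, $Y_1,\dots,Y_K,j,O$ are mutually independent, the $Y_i$ are identically distributed, and $j$ is uniform. By construction, $Z_{\ge u}$ is independent of $I_\ell$ given $Y_j$. The input $I_\ell$ is a function of $(Y_1,\dots,Y_K,O)$. For a $c$-bit string $\Pi$ computed from it, we obtain
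\[
\MI(Z_{\ge u};\Pi)\le\MI(Y_j;\Pi)\le\MI(Y_j;\Pi\mid j)=\frac1K\sum_{i\in[K]}\MI(Y_i;\Pi)\le\frac1K\MI(Y_1,\dots,Y_K;\Pi)\le\frac cK.
\]
The second inequality uses that $Y_j$ is independent of $j$, and the third uses that the $Y_i$ are independent.
\end{claimproof}

We call an outcome \emph{good} if the following holds for every $\ell\in[p]$:
\begin{itemize}
\item the reductions modulo $N_u$ and $M_\ell$ on the planted path do not change any value; and
\item the keys of any two distinct leaves differ by more than $2p^sN_\ell/E$.
\end{itemize}

\begin{claim}
\label{claim:good}
The outcome is good with probability at least $19/20$.
\end{claim}

\begin{claimproof}
By \eqref{eq:scales} and \eqref{eq:gamma}, we have $0\le e_{\ell u}\le p^sN_u/E$. Since $\rho_u$ is independent of $e_{\ell u}$, each of the at most $p^2$ planted labels is changed by its reduction with probability at most $p^s/E$.

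The coefficients of $\Lambda_{\ell+1}$ are independent of $\eta_\ell$ and at most $M_\ell/E$ in absolute value. This follows from \eqref{eq:size} for $\ell<p$ and is clear for $\ell=p$. Hence, each of the $p(s+1)$ planted pad coefficients is changed with probability at most $1/E$.

Now take two leaves of player $\ell$ and fix all labels except that of the first leaf itself. By \cref{claim:hidden}, this label is uniform among $N_\ell$ values, and these values give distinct integer keys. The two keys are therefore too close with probability at most $(4p^sN_\ell/E+1)/N_\ell\le5p^s/E$. There are at most $n^2$ pairs over all players. The total failure probability is at most $8n^2p^s/E\le1/20$.
\end{claimproof}

\begin{claim}
\label{claim:correct}
Suppose that the outcome is good. If $\beta=1$, then no $x_0\in\R^s$ satisfies \eqref{eq:hinge}. If $\beta=0$, then $x^*$ satisfies it.
\end{claim}

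\begin{claimproof}
Fix a player $\ell$, and let $g_{i^*}$ be its planted piece. As the reductions change nothing, $g_{i^*}=\Lambda_\ell-\Lambda_{\ell+1}$. At any $x\in\R^s$, the player's contribution to \eqref{eq:hinge} is
\begin{equation}
(g_1(x)+W)_++\sum_{i\ge2}\bigl(g_i(x)-g_{i-1}(x)\bigr)_+\ \ge\ W+g_{i^*}(x).
\label{eq:telescope}
\end{equation}
Summed over the players, the right-hand sides give $b_0+\Lambda_0-\Lambda_{p+1}=b_0+\beta$. This proves the first statement.

For the second, we show that \eqref{eq:telescope} is an equality at $x^*$. We know that $g_1(x^*)+W\ge0$, which settles $\ell=0$. For $\ell\ge1$, let $\xi=a_\ell^\top x^*=\sum_u\gamma_{\ell u}\rho_u$. This sum has three kinds of terms:
\begin{itemize}
\item The subtree rooted at $u\in J_\ell$ contributes $\gamma_{\ell u}\tilde\rho_{\ell u}$, up to a rounding error of less than $\gamma_{\ell u}\le p^{s-1}N_\ell/E$.
\item The ancestors of $\ell$ contribute $0$.
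\item Any other step $w>\ell$ contributes at most $p^{s-1}N_\ell/E$ in absolute value, by \eqref{eq:scales}.
\end{itemize}
Hence $|\xi-\kappa_\ell|\le p^sN_\ell/E$, which is less than half the distance between any two keys.

Let $\kappa<\kappa'$ be the keys of $g_{i-1}$ and $g_i$, and let $\mu$ and $\mu'$ be their pads. Then
\[
g_i(x^*)-g_{i-1}(x^*)=M_\ell E^{p+1}(\kappa'-\kappa)(2\xi-\kappa-\kappa')+\mu'(x^*)-\mu(x^*).
\]
The integer $2\xi-\kappa-\kappa'$ is positive for $i\le i^*$ and negative for $i>i^*$. Since $|\mu'(x^*)-\mu(x^*)|<M_\ell E^{p+1}$, the whole difference has the same sign. Thus, exactly the differences with $i\le i^*$ contribute to \eqref{eq:telescope}, and equality holds.
\end{claimproof}

Present the bricks in the order of the players $p,p-1,\dots,0$. By \cref{claim:good,claim:correct}, the answer of the algorithm determines $\beta$ with probability at least $\frac23\cdot\frac{19}{20}>\frac35$. By averaging, we can fix its random bits so that this remains true.

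The players simulate the algorithm, each writing the memory on the board after processing its own bricks. This takes $p$ rounds and $c=p(p+1)S\le2p^2S$ bits. By \cref{claim:hidden,lem:chain}, the success probability is at most
\[
\tfrac12+4p^2\sqrt{2p^2S/K}=\tfrac35,
\]
which is a contradiction.
\end{proof}

\section{Chains of Hidden Variables}
\label{sec:chain}

This section proves \cref{lem:chain}.

\lemchain*

The inputs are dependent, and the players together may know the answer from the start. We compare the true experiment with experiments in which the players share only the first $u$ secrets and invent the remaining ones privately. If a single player $\ell>u$ uses the true secrets instead, the board barely changes, because those secrets are hidden. The product structure of the protocol then lets us make this change for all such players at once. Only player $u$ needs a separate argument, which uses the speaking order.

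\begin{proof}
Let $Z=(Z_1,\dots,Z_{p+1})$ and $\varepsilon=\sqrt{c/K}$. A player has \emph{horizon} $w$ if its input is generated from the true $Z_{\le w}$ and from a private independent copy of the later secrets. Let $P_u$ be the experiment in which all players have horizon $u$. Let $P_u^{\ell,w}$ be the same experiment, except that player $\ell$ has horizon $w$. The true experiment is $P_p^{p,p+1}$, since the players $\ell<p$ do not use $Z_{p+1}$.

For $0\le u\le p$, let $\tau_u$ be the board just before player $u$ speaks in round $u+1$, where $\tau_p$ is the final board. We write $\|P-Q\|_u$ for the distance between the laws of $(Z,\tau_u)$ in the experiments $P$ and $Q$.

Given $Z=z$, the inputs are independent in each of these experiments. A partial board $\tau$ occurs if and only if every player's input is consistent with that player's messages in $\tau$. For horizons $w_0,\dots,w_p$, it follows that
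\begin{equation}
\Pr[z,\tau]=\Pr[Z=z]\cdot\prod_{\ell=0}^pq_\ell^{w_\ell}(z,\tau),
\label{eq:product}
\end{equation}
where $q_\ell^w(z,\tau)$ is the probability, given $Z=z$, that player $\ell$ with horizon $w$ is consistent with $\tau$.

\begin{claim}
\label{claim:sum}
For $u\in[p]$, we have $\|P_{u-1}-P_u\|_{u-1}\le\sum_{\ell=0}^p\|P_{u-1}-P_{u-1}^{\ell,u}\|_{u-1}$.
\end{claim}

\begin{claimproof}
On the support of $P_{u-1}$, let $R_\ell=q_\ell^u/q_\ell^{u-1}$. By \eqref{eq:product}, the left-hand side is the expectation of $(1-\prod_\ell R_\ell)_+$ under $P_{u-1}$, and the $\ell$-th summand on the right is the expectation of $(1-R_\ell)_+$. For nonnegative numbers,
\[
\prod_\ell R_\ell\ge\prod_\ell\min\{1,R_\ell\}\ge1-\sum_\ell(1-R_\ell)_+,
\]
which gives the claim.
\end{claimproof}

\begin{claim}
\label{claim:single}
For $1\le u\le\ell\le p$ and $u\le w\le p+1$, we have $\|P_{u-1}-P_{u-1}^{\ell,w}\|_{u-1}\le\varepsilon$.
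\end{claim}

\begin{claimproof}
Condition on $Z_{<u}$ and consider $P_{u-1}^{\ell,w}$. The other inputs are independent of $I_\ell$ and of the secrets used to generate it. Hence, the board is computed from $I_\ell$ and independent randomness. The secrets used for $I_\ell$ include $Z_u,\dots,Z_w$, and the true secrets after $Z_w$ are independent of everything else. The hiding assumption therefore gives $\MI(Z_{\ge u};\tau_{u-1})\le c/K$.

In $P_{u-1}$, the variables $Z_{\ge u}$ and $\tau_{u-1}$ have the same conditional marginals as in $P_{u-1}^{\ell,w}$, but are independent. Apply Pinsker's inequality and average over $Z_{<u}$.
\end{claimproof}

We now bound $\theta_u=\|P_u-P_u^{u,u+1}\|_u$ by induction. Player $0$ has not spoken in $\tau_0$, so $\theta_0=0$.

Let $u\ge1$. In \cref{claim:sum}, the summands with $\ell\le u-2$ vanish because these players do not use $Z_u$. The summand with $\ell=u-1$ is $\theta_{u-1}$. The remaining at most $p$ summands are bounded by \cref{claim:single}. Thus,
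\begin{equation}
\|P_{u-1}-P_u\|_{u-1}\le\theta_{u-1}+p\varepsilon.
\label{eq:hybrid}
\end{equation}

Let $f=(1-q_u^{u+1}/q_u^u)_+$, with $f=0$ where the denominator vanishes. This function takes values in $[0,1]$, and \eqref{eq:product} gives $\theta_u=\Ex_{P_u}f$. In round $u$, player $u$ speaks before player $u-1$. Hence, all messages of player $u$ in $\tau_u$ already belong to $\tau_{u-1}$, and $f$ is a function of $(Z,\tau_{u-1})$. Put $Q=P_{u-1}^{u,u}$. By \eqref{eq:product} and two applications of \cref{claim:single},
\[
\Ex_Qf=\|P_{u-1}^{u,u}-P_{u-1}^{u,u+1}\|_{u-1}\le2\varepsilon.
\]
Together with \eqref{eq:hybrid}, this yields
\[
\theta_u\le\Ex_Qf+\|Q-P_{u-1}\|_{u-1}+\|P_{u-1}-P_u\|_{u-1}\le\theta_{u-1}+(p+3)\varepsilon.
\]
We conclude that $\theta_p\le p(p+3)\varepsilon\le4p^2\varepsilon$.

In $P_p$, the board is independent of $Z_{p+1}$, so every guess is correct with probability $1/2$. The true experiment is at distance $\theta_p$ from $P_p$.
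\end{proof}

\section{Algorithm}
\label{sec:algorithm}

This section proves \cref{thm:upper}. We first optimize over polytopes whose constraints are sums over the bricks, using $\O_k(r^s)$ passes. We then reduce \eqref{ilp} to $\O_k(1)$ such problems. The relaxation that we use may contain infeasible lattice points. However, its lattice points that lie relatively close to a feasible point are feasible, and this is enough for Lenstra's method.

A rational number, vector or inequality is \emph{short} if it has $\O_k(L+\log n)$ bits. Let $Y(x_0)=\sum_iX_{b_i-C_ix_0}^{D_i}$. We call $z=(x_0,y)\in\Z^{s+t}$ \emph{feasible} if $x_0\ge0$, $Ax_0+By=b_0$ and $y\in Y(x_0)$. Such a point exists exactly if \eqref{ilp} is feasible.

\begin{lemma}
\label{lem:summary}
The following statements hold.
\begin{enumerate}
\item The feasibility of a short point can be tested in one pass with $\O_k(1)$ short counters.
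\item If there is a feasible point, then there is a short one.
\item There is an integer $\Gamma=\O_k(1)$ such that, for all $x_0\in\Z^s$, every point of $\conv Y(x_0)$ has $\ell_1$-distance less than $\Gamma$ from $Y(x_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=\bigcup_iG_{D_i}$ and $N_F=\sum_iN_F^{D_i}(b_i-C_ix_0)$. By \cref{lem:affine},
\[
Y(x_0)=\intcone G+\sum_{F\in\mathcal F}N_F\odot F.
\]
One pass computes $G$ and the $N_F$. Membership of $y$ is then an ILP with $\O_k(1)$ variables, which count how often each element of $G$ and of each $F$ is used. This proves~1.

Given a feasible point, restrict $x_0$ to the same residue class and each $b_i-C_ix_0$ to the same face. The $N_F$ become affine functions of $x_0$ with short coefficients. Letting $x_0$ and $y$ vary, we obtain a feasible ILP with $\O_k(1)$ variables and short inequalities. It has a short solution~\cite[Section~17.1]{Sch}, which proves~2.

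For~3, the Shapley--Folkman lemma writes a point of $\conv Y(x_0)$ as a conic combination of $G$ plus one point of $\conv F$ for each copy of each $F$, where all but $t$ of these points lie in $F$. Replace the exceptional points by members of their sets and round the conic multipliers down. This moves the point by $\O_k(1)$.
\end{proof}

An \emph{aggregated polytope} is a set of points $(x,y)\in\R^s\times\R^t$ in a short box, defined by $\O_k(1)$ short linear inequalities and $\O_k(1)$ constraints of the form
\[
u_j^\top y+\sum_{i\in[n]}f_{ij}(x)\le0.
\]
Here, $u_j$ is short, and $f_{ij}$ is a maximum of $\O_k(1)$ affine functions with short integer coefficients that can be computed when brick $i$ is read.

\begin{lemma}
\label{lem:search}
A short linear objective can be minimized over an aggregated polytope $P$, or $P$ found to be empty, with $\O_k(r^s)$ passes and $n^{1/r}(L+\log n)^{\O_k(1)}$ bits of memory. The error probability can be made smaller than any given positive constant depending on $k$.
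\end{lemma}

\begin{proof}
We adapt the search of~\cite{CC,Meg}. Let $c$ be the objective, and let $\viol(z)\ge0$ be the largest violation of a constraint of $P$ at $z$, including the box constraints. Expanding the maxima describes $P$ by short inequalities in dimension $s+t$. Hence, if $P\ne\emptyset$, a basic optimal dual solution is short. For a sufficiently large short $\omega$, the function $c^\top z+\omega\viol(z)$ has bounded sublevel sets, and if $P\ne\emptyset$ its minimizers are the optimal points of $P$. It therefore suffices to minimize
\[
\Psi(x)=\min_y\bigl\{c^\top(x,y)+\omega\viol(x,y)\bigr\}
\]
and to recover $y$ and the violation in one more pass. The function $\Psi$ is finite and convex, and its epigraph is described by short inequalities.

Let $H$ be the multiset of the $\O_k(n)$ hyperplanes on which two distinct pieces of some $f_{ij}$ agree. Fix $K\ge2$, and let $R=1+\log(|H|+1)/\log K$. By induction on $e$, we minimize $\Psi$ over a short affine subspace $V\subseteq\R^s$ of dimension $e$ in $\O_k(R^e)$ passes. For $e=0$, one pass suffices. For $e\ge1$, interiors are taken relative to $V$.

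\proofsubparagraph{Side queries.}
Let $a^\top x=\beta$ be a short hyperplane of $V$. The function $\psi(\beta')=\min\{\Psi(x):x\in V,\ a^\top x=\beta'\}$ is convex, and its minimizers form an interval with short endpoints. For a sufficiently small short $\delta>0$, this interval either contains $\beta$ or has distance more than $\delta$ from it. We compute $\psi(\beta)$ and $\psi(\beta\pm\delta)$ by three parallel recursive calls. If one of $\psi(\beta\pm\delta)$ is less than $\psi(\beta)$, all minimizers lie strictly on that side. Otherwise, the call for $\beta$ has found a minimizer over $V$, and we stop.

\proofsubparagraph{Rounds.}
Start with a short simplex $\sigma_0\subseteq V$ whose interior contains all minimizers. Once $\sigma_0,\dots,\sigma_j$ are chosen, call a member of $H$ \emph{live} if it does not contain $V$ and meets the interior of each of these simplices.

In one pass, draw $\O_k(K\log n)$ independent uniform live hyperplanes by reservoir sampling. Triangulate their arrangement inside $\sigma_0$ without adding vertices. This gives $(K\log n)^{\O_k(1)}$ short simplices. Since we always triangulate $\sigma_0$, encoding lengths do not grow from round to round. Perform the side queries for all facets of all these simplices in parallel. Unless we stop, the answers identify a simplex $\sigma_{j+1}$ whose interior contains all minimizers.

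The set of hyperplanes that meet the interior of a simplex is determined by the faces of the arrangement of $H$ that contain its vertices. There are thus $n^{\O_k(1)}$ such sets. By a union bound, the sample hits each of them that contains more than a $1/K$ fraction of the live hyperplanes, except with probability $n^{-\alpha}$, where the constant $\alpha$ grows with the constant in the sample size. No sampled hyperplane meets the interior of $\sigma_{j+1}$, so the number of live hyperplanes drops by a factor of $K$.

After at most $R$ rounds, no hyperplane is live. Then all $f_{ij}$ are affine on the intersection of the chosen simplices. One pass adds up these affine functions, and a linear program in dimension $\O_k(1)$ gives a minimizer.

\proofsubparagraph{Resources.}
The numbers of passes satisfy $p_e\le R(1+p_{e-1})+2$, so $p_s=\O_k(R^s)$. Encoding lengths grow by a factor of $\O_k(1)$ on each of the $s$ levels of recursion. The stored data have size $(K(L+\log n))^{\O_k(1)}$, and the computations on them, which take place in fixed dimension, need polynomial space. Choose $K=\max\{2,n^{1/(\alpha'r)}\}$ for a sufficiently large $\alpha'=\O_k(1)$. This gives the stated memory and $R=\O_k(r)$. The total number of rounds in all calls is $n^{\O_k(1)}$, so a large $\alpha$ gives the stated error probability.
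\end{proof}

\thmupper*

\begin{proof}
Take $M$ from \cref{lem:convex}. We treat each residue class $\mathcal L$ of $\Z^{s+t}$ modulo $M$ separately. For $(x_0,y)\in\mathcal L$, the residue $\bar b_i$ of $b_i-C_ix_0$ is fixed. For real $x_0$, define
\[
\hat Q_i=\conv\{x\in\Z_{\ge0}^t:D_ix\equiv\bar b_i\bmod M\},\qquad
Q_i(x_0)=\{x\in\hat Q_i:D_ix=b_i-C_ix_0\}.
\]
There are only $\O_k(1)$ possibilities for the rational polyhedron $\hat Q_i$. Let $P$ be the set of all real $(x_0,y)$ in the box given by \cref{lem:summary}(2) such that
\[
x_0\ge0,\qquad Ax_0+By=b_0,\qquad y\in\sum_{i\in[n]}Q_i(x_0).
\]
It contains all feasible points of $\mathcal L$ in the box. This is a form of the relaxation in~\cite{ER}.

\begin{claim}
After one pass, $P$ can be written as an aggregated polytope.
\end{claim}

\begin{claimproof}
Write $Q_i(x_0)=\{x:\tilde D_ix\le\tilde b_i(x_0)\}$, where $\tilde D_i$ is one of $\O_k(1)$ integer matrices and $\tilde b_i$ is affine with short integer coefficients. By Farkas' lemma, $Q_i(x_0)\ne\emptyset$ is equivalent to $\O_k(1)$ linear inequalities in $x_0$. We impose them for all $i$ by one constraint, which bounds the sum of the largest violations of the bricks by zero.

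Fix a complete fan of pointed rational cones in $\R^t$ such that each cone generated by rows of a possible $\tilde D_i$ is a union of cones of the fan. The support function of a nonempty $Q_i(x_0)$ is finite exactly on the cone generated by the rows of $\tilde D_i$. It is linear on each cone of the fan in that domain. Consequently, $y\in\sum_iQ_i(x_0)$ is equivalent to
\[
u^\top y\le\sum_{i\in[n]}\max\{u^\top x:x\in Q_i(x_0)\}
\]
for the ray generators $u$ of the fan that lie in all of these domains. One pass determines these $u$. By LP duality, each maximum is a minimum of $\O_k(1)$ affine functions of $x_0$. Their denominators are $\O_k(1)$ and can be cleared.
\end{claimproof}

\begin{claim}
\label{claim:hull}
For $(x_0,y)\in\mathcal L$, we have $\sum_iQ_i(x_0)=\conv Y(x_0)$.
\end{claim}

\begin{claimproof}
Let $b=b_i-C_ix_0$ and $X=X_b^{D_i}$. It suffices to show that $Q_i(x_0)=\conv X$, where the inclusion $\supseteq$ is clear. Write $x\in Q_i(x_0)$ as a convex combination of points $x^j\in\Z_{\ge0}^t$ with $D_ix^j\equiv b\pmod M$. The same combination of the $D_ix^j$ equals $b$.

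\Cref{lem:convex}(1), applied to the function that is $0$ on the nonnegative orthant and $\infty$ elsewhere, shows that $X\ne\emptyset$. Now let $c$ be a linear objective that is bounded below on $X$. It is bounded below on every $X_{b'}^{D_i}$, since the nonempty convex hulls of these sets have the same recession cone. The same lemma gives $\min_{x'\in X}c^\top x'\le c^\top x$. Hence, $x$ cannot be separated from the polyhedron $\conv X$.
\end{claimproof}

\begin{claim}
\label{claim:near}
Let $z\in P\cap\mathcal L$ be feasible. Then every point of $\mathcal L$ in $z+(P-z)/\Gamma$ is feasible.
\end{claim}

\begin{claimproof}
Let $\varphi(x_0,y)\in\Z_{\ge0}\cup\{\infty\}$ be the $\ell_1$-distance from $y$ to $Y(x_0)$. It is the minimum of $\|w\|_1$ over the integer solutions of
\[
w+\sum_ix_i=y,\qquad D_ix_i=b_i-C_ix_0,\qquad x_i\ge0.
\]
This is an $n$-fold program whose right-hand side is an integral affine function of $(x_0,y)$. By \cref{lem:convex}(2), $\varphi$ is convex along arithmetic progressions in $\mathcal L$.

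Let $z'$ be a point as in the claim. Then $z''=z+\Gamma(z'-z)$ lies in $P\cap\mathcal L$. \Cref{claim:hull} and \cref{lem:summary}(3) give $\varphi(z'')<\Gamma$. Since $\varphi(z)=0$, convexity gives $\varphi(z')<1$, and thus $\varphi(z')=0$. The remaining constraints hold because $z'\in P$.
\end{claimproof}

We now search for a feasible point in $P\cap V\cap\mathcal L$, where $V$ is a short affine subspace of dimension $e$, initially $\R^{s+t}$. We discard $V$ if $V\cap\mathcal L$ or $V\cap P$ is empty. If $e=0$, we test the single point of $V$.

Otherwise, find $w_0\in P\cap V$. For $j=1,\dots,e$, take a nonzero short linear form $g_j$ on $V-w_0$ that vanishes on $w_i-w_0$ for all $i<j$. With two applications of \cref{lem:search}, find $w_j\in P\cap V$ maximizing $|g_j(w_j-w_0)|$. If this maximum is zero, $P\cap V$ lies in a hyperplane of $V$, and we recurse on that hyperplane.

If all maxima are positive, $T=\conv\{w_0,\dots,w_e\}$ is a simplex. Write a point of $P\cap V$ as $w_0+\sum_j\alpha_j(w_j-w_0)$. Applying $g_j$ gives $|\alpha_j|\le1+\sum_{i>j}|\alpha_i|$, so $|\alpha_j|\le2^e$ for all $j$. By the flatness theorem, a convex body in dimension $e$ without lattice points has lattice width $\O_e(1)$; see~\cite{Len,Sch}. We compute the lattice width of $T$ with respect to $V\cap\mathcal L$ and distinguish two cases.
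\begin{itemize}
\item The width of $T/(2\Gamma)$ is at most the flatness constant. Then $P\cap V\cap\mathcal L$ is covered by $\O_k(1)$ parallel hyperplanes of $V$, and we recurse on each.
\item The width is larger. Then every translate of $T/(2\Gamma)$ in $V$ meets $\mathcal L$. The sets $z+(T-z)/\Gamma$ with $z\in P\cap V$ are translates of $T/\Gamma$ with bounded coordinates $\alpha_j$. A sufficiently fine grid in these coordinates therefore gives $\O_k(1)$ translates of $T/(2\Gamma)$ such that each of these sets contains one of them. We choose a point of $\mathcal L$ in each translate and test it with \cref{lem:summary}(1). If $P\cap V\cap\mathcal L$ contains a feasible point, then one of the tested points is feasible by \cref{claim:near}.
\end{itemize}

We report feasibility exactly if some test succeeds. The recursion has depth at most $s+t$, so all numbers stay short. Over all residue classes, there are $\O_k(1)$ tests and applications of \cref{lem:search}, which gives the stated bounds.
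\end{proof}

\begin{remark}
\label{rem:twostage}
If $m=0$, the variable $y$ can be dropped, and $P$ is defined by the $\O_k(n)$ linear inequalities expressing $Q_i(x_0)\ne\emptyset$, together with the bounds on $x_0$. By \cref{claim:hull}, all its points in the residue class are feasible. Replacing \cref{lem:search} by the $\O(sr)$-pass linear programming algorithm of~\cite{AKZ} gives $\O_k(r)$ passes. Thus, a single global constraint raises the pass complexity from $\O_k(r)$ to $\Theta_k(r^s)$.
\end{remark}

\begin{remark}
\label{rem:regression}
The decision version of exact $\ell_1$-regression asks whether $\min_{x\in\R^s}\sum_i|h_i(x)|$ is at most a given threshold, for a stream of affine functions $h_i$ with integer coefficients. A short minimizer exists, so \cref{lem:search} decides this in $\O_s(r^s)$ passes. The bound of \cref{thm:lower} holds for streams of $2n$ functions. Indeed,
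\[
|h|+|h+2W|\ge2h_++2W,
\]
with equality if $h\ge-2W$, and all functions in our construction satisfy $h(x^*)\ge-2W$. It suffices to replace each $h$ by $h$ and $h+2W$ and to use the threshold $2b_0+2nW$.
\end{remark}

\section{Future Directions}

We determined the pass complexity of the feasibility problem for $B$-uniform 4-block ILPs with large coefficients, up to a factor depending on the block parameters. The number of global variables is the exponent of $\log n/\log S$, although it is no longer in the exponent of the best running times. Our algorithm loses large factors depending on $k$, and it would be interesting to know whether $\binom{r+s}s$ is the exact threshold for systems of the form \eqref{eq:hinge}.

The construction relies on large entries in the $C_i$, both for the forms $a_\ell$ and for the pads. It leaves open the pass complexity when the entire constraint matrix is bounded. It also uses numbers whose length is quadratic in the number of passes, and we do not know whether linear length is enough.

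Finally, a bound on an objective with the same cost vector in every brick is one more global constraint, so \cref{thm:upper} applies to it. The algorithm of~\cite{LL} also allows a different cost vector in each brick. Our lower bound carries over to this optimization problem, but our algorithm does not. We leave open whether the exponent then depends on $m$ as well as on $s$.

\end{document}
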